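\documentclass{article}
\parskip \medskipamount
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\tilde{u}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\ts}{\tilde{\sigma}}

\title{Rigidity of closed-loop strong equilibria for time-inconsistent control problems with higher-order moments and other smooth preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a time-inconsistent control problem for a diffusion has a smooth closed-loop strong equilibrium, that is, a smooth feedback from which no short deviation in feedback form is profitable.
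We first consider a scalar state with nondegenerate, effectively controlled volatility and a differentiable preference on the terminal law.
We assume that no self is indifferent to the state, together with a backward uniqueness condition that is automatic for moment objectives.
We prove that a strong equilibrium forces all selves to have the same local utility, up to positive affine transformations, and that it is optimal for this utility.
The converse holds under the usual strict second-order condition.
If the objective depends on $n$ moments, the same conclusion already follows when no self can gain more than $o(\eps^{\max\{n,3\}})$ by deviating for a time $\eps$.
This exponent is sharp for every $n\ge2$.
The linear problem with higher-order central moments has no smooth strong equilibrium at all when its terminal risk premium is nonzero.
Finally, in any dimension and with running rewards, we show under ellipticity, analyticity and concavity assumptions that a strong equilibrium is a precommitted optimum of every self.
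\end{abstract}

\section{Introduction}

When preferences involve non-exponential discounting, the current state, or nonlinear functions of expectations, a plan that is optimal today need not be optimal tomorrow.
Since \citet{Strotz}, the standard response has been to regard the decision maker at different dates as different selves and to seek an equilibrium of the game among them.
In continuous time, each self controls a period of length $\eps$, the variational factor.
A feedback is called a closed-loop Nash equilibrium control (CNEC) if no self can gain more than $o(\eps)$ by deviating; see \citet{BKM}.
For recent results on the existence and approximation of such controls, see \citet{LMW} and \citet{Des}.

As \citet[Remark 3.5]{BKM} observed, a gain of order $o(\eps)$ can still be positive.
\citet{HZ} therefore introduced strong equilibria, for which the gain is nonpositive for all small $\eps$, and proved existence results for finite-state Markov chains.
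\citet{HJ} carried the notion over to diffusions.
They derived necessary conditions and used them to rule out strong equilibria in several specific investment and consumption problems.

In view of those examples, \citet[Remark 2.4]{WLBYW} left open the study of strong equilibria for objectives with higher-order moments.
Their main solvable case is
\begin{equation}\label{eq:lin}
dX_t=(A_tX_t+B_tu_t+C_t)\,dt+(D_tu_t+F_t)\,dW_t,
\end{equation}
where the self at time $s$ maximizes
\begin{equation}\label{eq:central}
\E_s[X_T]+\psi\big(s,\E_s[(X_T-\E_s[X_T])^2],\ldots,\E_s[(X_T-\E_s[X_T])^n]\big).
\end{equation}
\citet{W} took up the problem for constant deviations, expanded the gain up to $\eps^3$, and noted that further orders may be needed.
Two questions remain.
Which diffusion problems have a strong equilibrium when a self may deviate to a feedback?
And how many orders in $\eps$ must be examined to decide this?
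To our knowledge, neither has been answered beyond examples.

Our contributions, all of which concern smooth feedbacks, are the following.
\emph{In theory}, we answer both questions for the general scalar model of \citet{W}, when the volatility and its derivative in the control do not vanish, no self is indifferent to the state, and a backward uniqueness condition holds.
Theorem~\ref{thm:main} shows that at a strong equilibrium all selves share one local utility, and that the strategy is optimal for it.
Under the usual strict second-order condition this characterizes strong equilibria.
Moreover, if the local utilities span a space of dimension $n$ modulo constants, it suffices to examine the order $\max\{n,3\}$, and no smaller order suffices for $n\ge2$.
Theorem~\ref{thm:multi} treats any dimension and running rewards, including non-exponential discounting.
Under ellipticity and analyticity, a strong equilibrium satisfies the first-order condition of every self's precommitted problem on the whole horizon, and under concavity it solves all these problems.
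In these settings, strong equilibria exist only when there is no first-order conflict among the selves to resolve.

\emph{In practice}, we show that \eqref{eq:lin}--\eqref{eq:central}, with $B_T\ne0$ and any $\psi\in C^2$, has no smooth strong equilibrium: some self can always gain at least a multiple of $\eps^n$.
For a truncated cumulant expansion, the best gain is $(\theta^2\eps)^n/(2\gamma\,n!)$ to leading order, where $\theta$ is the Sharpe ratio and $\gamma$ the risk aversion.
Thus each additional moment can reduce the incentive to deviate by one power of $\eps$, but finitely many moments never remove it.

Several ingredients come from earlier work.
Deviations that agree with the equilibrium at the current point were used by \citet{HJ} and \citet{W}, and local utilities are due to \citet{Machina}.
The compatibility equation in Theorem~\ref{thm:three} extends the equation of the inverse portfolio problem of \citet{Black} and \citet{HH}.
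We also use the unique continuation theorem of \citet{EF} and \citet{Fer}, and the parameter trick of \citet{Ang}.
The main new step is that the third-order condition makes each self's marginal incentive to deviate solve a \emph{homogeneous} parabolic equation.
Information at a single point then propagates to the whole state space.

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:order} characterizes equilibria of each order.
Section~\ref{sec:scalar} proves the main theorem.
Section~\ref{sec:linear} returns to \eqref{eq:lin}, Section~\ref{sec:multi} treats the general case, and Section~\ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Fix $T<\infty$ and a Brownian motion $W$.
The state takes values in $\R^d$ and the control in $\R^l$.
A \emph{self} is a pair $p=(s,y)\in[0,T)\times\R^d$.
Under a feedback $u$, she faces
\begin{equation}\label{eq:sde}
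dX_t=b(t,X_t,u(t,X_t))\,dt+\sigma(t,X_t,u(t,X_t))\,dW_t,\qquad X_s=y,
\end{equation}
and her objective is
\[
J(p,u)=\E\int_s^Tf^p(t,X_t,u(t,X_t))\,dt+G\big(p,\operatorname{Law}(X_T)\big).
\]
The functions $b,\sigma,f^p$ are $C^\infty$ on $[0,T]\times\R^d\times\R^l$, and $a:=\frac12\sigma\sigma^\top$.
Let $\mathcal C$ be the class of $C^\infty$ functions of $x\in\R^d$, or of $(t,x)\in[0,T]\times\R^d$, whose derivatives of all orders have polynomial growth in $x$.

Given a feedback $\tu$, a tilde denotes evaluation at $u=\tu(t,x)$.
Thus $\tb(t,x)=b(t,x,\tu(t,x))$ and $\tb_u(t,x)=b_u(t,x,\tu(t,x))$, while $\partial_x\tb$ is the derivative of the composite function.

\begin{definition}
A measurable feedback is \emph{admissible} if, for every $p$, \eqref{eq:sde} has a unique strong solution, $\sup_t|X_t|$ has all moments, and the running reward is absolutely integrable.
A feedback $\tu\in C^\infty([0,T]\times\R^d)$ is \emph{smooth} if $\tb,\ts,\tilde f^p\in\mathcal C$ and $\partial_x\tb,\partial_x\ts$ are bounded.
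\end{definition}

Throughout, $\tu$ is a smooth feedback, $P_{t,t'}$ are its transition operators, and $\mu^p$ is the law of $X_T$ under $\tu$ started from $p$.
For $q\ge0$, put
\[
\|g\|:=\sup_x\frac{|g|+|\nabla g|+|\nabla^2g|}{1+|x|^q},\qquad
\|\nu-\mu\|_*:=\sup\Big\{\int g\,d(\nu-\mu):g\in\mathcal C,\ \|g\|\le1\Big\}.
\]
The following differentiability assumption is in force in the whole paper.

\begin{assumption}\label{ass}
There are $q\ge0$ and \emph{local utilities} $\varphi^p\in\mathcal C$ of finite norm such that $p\mapsto\varphi^p$ is norm continuous and, for each $p$,
\[
G(p,\nu)-G(p,\mu^p)=\int\varphi^p\,d(\nu-\mu^p)+O(\|\nu-\mu^p\|_*^2)
\]
as $\|\nu-\mu^p\|_*\to0$ among laws $\nu$ with all moments.
\end{assumption}

The \emph{rank} of the objective at $\tu$ is the dimension, possibly infinite, of the linear span of the functions $\nabla\varphi^p$.

\begin{example}\label{ex:moment}
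Let $d=1$ and $m(\nu)=(\int x^j\,d\nu)_{1\le j\le n}$.
The objective of \citet{W} is $G(p,\nu)=\int\Phi(p,x,m(\nu))\,\nu(dx)$.
Suppose that $\Phi(p,x,z)$ is smooth and that each derivative is bounded by a fixed power of $1+|x|$, locally uniformly in $(p,z)$.
By Taylor's formula, Assumption~\ref{ass} holds with
\[
\varphi^p(x)=\Phi(p,x,m(\mu^p))+\sum_{j=1}^n x^j\int\Phi_{z_j}(p,x',m(\mu^p))\,\mu^p(dx').
\]
We call $G(p,\nu)=\Psi(p,m(\nu))$ a \emph{moment objective of degree $n$} if $\Psi$ is $C^2$ near the points $(p,m(\mu^p))$.
Its local utilities are polynomials of degree at most $n$, so its rank is at most $n$.
This covers \eqref{eq:central} with $\psi\in C^2$, and also standardized moments when the variance is positive.
\end{example}

A \emph{deviation} is a function $v\in C^\infty([0,T]\times\R^d;\R^l)$ with compact support.
Its gain for the self $p=(s,y)$ is
\[
\Delta^p_v(\eps):=J\big(p,\tu+v1_{[s,s+\eps)}\big)-J(p,\tu).
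\]

\begin{definition}\label{def:eq}
The feedback $\tu$ is a \emph{strong equilibrium} if, for every $p$ and every deviation $v$, we have $\Delta^p_v(\eps)\le0$ for all sufficiently small $\eps$.
It is \emph{of order $N$ at $p$} if $\limsup_{\eps\downarrow0}\eps^{-N}\Delta_v^p(\eps)\le0$ for every deviation $v$.
It is an \emph{equilibrium of order $N$} if this holds at every $p$, and \emph{of order $\infty$} if it is of every finite order.
\end{definition}

Order one is the CNEC condition, and a strong equilibrium has order $\infty$.
We admit fewer deviations than \citet{HJ}, which makes our necessary conditions stronger.

\begin{remark}
\citet{W} only tests deviations to a constant control.
That class depends on how the control is parametrized: after the substitution $u=u'+\tu(t,x)+v(t,x)$, the feedback $\tu+v$ becomes the constant $u'=0$.
Hence a feedback that withstands constant deviations at every $p$, in every such parametrization, is strong in the sense of Definition~\ref{def:eq}.
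\end{remark}

We close this section with the notation used below.
Define
\begin{align*}
U^p(t,\cdot)&:=\int_t^TP_{t,\tau}\tilde f^p(\tau,\cdot)\,d\tau+P_{t,T}\varphi^p,\\
H^p(t,x,u)&:=b(t,x,u)\cdot\nabla U^p(t,x)+a(t,x,u):\nabla^2U^p(t,x)+f^p(t,x,u),\\
K^p(t,x)&:=H^p_u(t,x,\tu(t,x)).
\end{align*}
Thus $K^p(t,x)$ is the marginal incentive of the self $p$ to change the action taken at $(t,x)$.
By the differentiability of stochastic flows \citep[Sections 2.8--2.9]{Krylov}, $U^p\in\mathcal C$ and $U^p_t+H^p(\cdot,\cdot,\tu)=0$.
Likewise $P_{\cdot,T}g\in\mathcal C$ for $g\in\mathcal C$, and for some weight $\omega(x)=1+|x|^{q'}$,
\begin{equation}\label{eq:flow}
|P_{t,T}g|+|\nabla P_{t,T}g|+|\nabla^2P_{t,T}g|\le C\|g\|\,\omega .
\end{equation}
We say that $\tu$ is \emph{strict at $p$} if $\tu(p)$ is the unique maximizer of $H^p(p,\cdot)$ and $H^p_{uu}(p,\tu(p))$ is negative definite.
The first- and second-order optimality conditions imposed by \citet{W} imply this property.

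\section{Characterization of higher-order equilibria}\label{sec:order}

Fix $p=(s,y)$.
For a deviation $v$, let $X^v$ solve \eqref{eq:sde} under $\tu+v$, and write
\[
\langle g\rangle_\eps:=\E\int_s^{s+\eps}g(t,X^v_t)\,dt .
\]

\begin{lemma}\label{lem:gain}
For every deviation $v$ and all small $\eps$,
\[
\Delta_v^p(\eps)=\big\langle H^p(\cdot,\cdot,\tu+v)-H^p(\cdot,\cdot,\tu)\big\rangle_\eps+R(\eps),
\qquad |R(\eps)|\le C\eps\,\langle\omega^2|v|^2\rangle_\eps .
\]
\end{lemma}

\begin{proof}
If $G(p,\nu)$ is replaced by $\int\varphi^p\,d\nu$, It\^o's formula for $U^p(t,X^v_t)$ on $[s,s+\eps]$ gives the identity with $R=0$.
Let $\nu_\eps$ be the terminal law after the deviation.
For $g\in\mathcal C$, It\^o's formula for $P_{t,T}g(X^v_t)$ gives
\[
\int g\,d(\nu_\eps-\mu^p)=\big\langle(b(\cdot,\cdot,\tu+v)-\tb)\cdot\nabla P_{\cdot,T}g+(a(\cdot,\cdot,\tu+v)-\ta):\nabla^2P_{\cdot,T}g\big\rangle_\eps .
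\]
By \eqref{eq:flow} and the Cauchy--Schwarz inequality,
$\|\nu_\eps-\mu^p\|_*^2\le C\langle\omega|v|\rangle_\eps^2\le C\eps\langle\omega^2|v|^2\rangle_\eps$.
Assumption~\ref{ass} completes the proof.
\end{proof}

A self can always deviate in the direction of her own marginal incentive.

\begin{lemma}\label{lem:grad}
Let $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$.
There is $\eta>0$ such that $v=\eta\chi K^p$ satisfies
\begin{equation}\label{eq:grad}
\Delta^p_v(\eps)\ge\tfrac{\eta}{4}\langle\chi|K^p|^2\rangle_\eps\qquad\text{for all small }\eps .
\end{equation}
If $\tu$ is strong and $\ta$ is positive definite everywhere, then $\chi K^p=0$ on $[s,s+\delta]\times\R^d$ for some $\delta>0$.
\end{lemma}

\begin{proof}
For $\eta\le1$, Taylor's formula gives
\[
H^p(\cdot,\cdot,\tu+v)-H^p(\cdot,\cdot,\tu)\ge K^p\cdot v-C|v|^2\ge(\eta-C\eta^2)\chi|K^p|^2,
\]
with $C$ independent of $\eta$.
Fix $\eta\le1/(2C)$.
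Since $\omega^2\chi$ is bounded, the remainder in Lemma~\ref{lem:gain} is $O(\eps)\langle\chi|K^p|^2\rangle_\eps$.
This proves \eqref{eq:grad}.

If $\tu$ is strong, then $\langle\chi|K^p|^2\rangle_\delta=0$ for some $\delta>0$.
Hence $v(t,X^v_t)=0$ on $[s,s+\delta]$, and there $X^v$ is the state under $\tu$.
This nondegenerate diffusion has full support at every time $t>s$.
The last claim follows by continuity.
\end{proof}

Let $k(p)\in\{0,1,\ldots,\infty\}$ be the least value of $2i+|j|$ for which $\partial_t^i\partial_x^jK^p(t,x)$ is nonzero at $(t,x)=p$.
If $k=k(p)$ is finite, Taylor's formula shows that
\[
Q(\tau,\xi):=\lim_{\eps\downarrow0}\eps^{-k/2}K^p(s+\eps\tau,y+\sqrt\eps\,\xi)
\]
is a nonzero polynomial.

\begin{theorem}\label{thm:order}
The feedback $\tu$ is of order one at $p$ if and only if $\tu(p)$ maximizes $H^p(p,\cdot)$.
If $\ta(p)$ is positive definite, the following also hold.
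\begin{itemize}
\item[(i)] If $k(p)<\infty$, some deviation gains at least $c\,\eps^{k(p)+1}$ for all small $\eps$, where $c>0$.
Hence order $N$ at $p$ implies $k(p)\ge N$.
\item[(ii)] Let $\tu$ be strict at $p$, and put $M=-H^p_{uu}(p,\tu(p))$.
Then $\tu$ is of order $N$ at $p$ if and only if $k(p)\ge N$.
If $k(p)<\infty$, then
\begin{equation}\label{eq:best}
\max_v\ \limsup_{\eps\downarrow0}\frac{\Delta^p_v(\eps)}{\eps^{k(p)+1}}=\frac12\int_0^1\E\big[(Q^\top M^{-1}Q)(\tau,\ts(p)W_\tau)\big]\,d\tau .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gain} gives $\Delta^p_v(\eps)/\eps\to H^p(p,\tu(p)+v(p))-H^p(p,\tu(p))$, which proves the first statement.
Write $k=k(p)$ and take a cutoff $\chi$ equal to one near $y$.

(i) If $k=0$, the claim follows at once from \eqref{eq:grad}.
Let $k\ge1$.
For any deviation with $v(p)=0$, the variables $\eps^{-1/2}(X^v_{s+\eps\tau}-y)$ converge in law to $\ts(p)W_\tau$, and their moments are bounded uniformly in $\eps$ and $\tau\in[0,1]$.
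Also $\chi|K^p|^2\le C(t-s+|x-y|^2)^k$ for $t\ge s$.
Therefore
\begin{equation}\label{eq:scale}
\eps^{-k-1}\langle\chi|K^p|^2\rangle_\eps\longrightarrow\int_0^1\E|Q(\tau,\ts(p)W_\tau)|^2\,d\tau>0 .
\end{equation}
Apply this to the deviation in \eqref{eq:grad}, which vanishes at $p$.

(ii) Strictness gives $k\ge1$, and it gives $\Delta^p_v(\eps)<0$ for small $\eps$ if $v(p)\ne0$.
Let $v(p)=0$ and $0<\delta<1$.
Expand $H^p$ to second order in $u$ on a small neighbourhood of $p$.
The state leaves this neighbourhood before $s+\eps$ with a probability smaller than every power of $\eps$.
Up to errors of that size, Lemma~\ref{lem:gain} places $\Delta_v^p(\eps)$, for small $\eps$, between the two quantities
\[
\big\langle\chi\,\big(K^p\cdot v-\tfrac12(1\pm\delta)\,v^\top Mv\big)\big\rangle_\eps .
\]
The larger one is at most $\langle\chi\,(K^p)^\top M^{-1}K^p\rangle_\eps/(2-2\delta)$.
This is $O(\eps^{N+1})$ if $k\ge N$, so $\tu$ is of order $N$ at $p$.
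For finite $k$, we pass to the limit as in \eqref{eq:scale} and let $\delta\downarrow0$.
This gives the upper bound in \eqref{eq:best}, and shows that $v=\chi M^{-1}K^p$ attains it.
\end{proof}

\section{Characterization of strong equilibria}\label{sec:scalar}

In this section and the next, the state, the control and $W$ are scalar and $f^p=0$, as in \citet{W}.
We use three hypotheses.
\begin{itemize}
\item[(H1)] $\ta>0$ and $\ta_u\ne0$ on $[0,T]\times\R$.
\item[(H2)] For every $p=(s,y)$, the function $U^p(s,\cdot)$ is not constant.
\item[(H3)] At least one of the following holds:
\begin{itemize}
\item[(a)] every $\varphi^p$ is a polynomial;
\item[(b)] $\tb$, $\ta$, $1/\ta$, $\partial_t\ta$ and $\partial_x\ta$ are bounded;
\item[(c)] the dynamics are \eqref{eq:lin}, with $B\not\equiv0$.
\end{itemize}
\end{itemize}
Hypothesis (H2) says that no self is indifferent to the state.
It holds if $\tu$ is strict at every $p$, or if the local utilities are strictly increasing.
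Hypothesis (H3) is used only for backward uniqueness.

We first derive an equation for the marginal incentive.
Under (H1), define
\[
r:=\frac{\tb_u}{\ta_u},\qquad \Gamma(t,x):=\exp\Big(-\int_0^xr(t,\xi)\,d\xi\Big),\qquad
Z^p:=\frac{U_x^p}{\Gamma},\qquad Y^p:=Z^p_x=\frac{K^p}{\ta_u\Gamma}.
\]
Differentiating the equation of $U^p$ shows that $w=U^p_x$ solves
\begin{equation}\label{eq:w}
w_t+\partial_x(\tb w+\ta w_x)=0 .
\end{equation}
The substitution $w=\Gamma Z$ turns \eqref{eq:w} into $Z_t+\ta Z_{xx}+\hat bZ_x+\Lambda Z=0$, where
\[
\hat b:=\tb+\partial_x\ta-2\ta r,\qquad \Lambda:=\frac{\Gamma_t+\partial_x(\tb\Gamma+\ta\Gamma_x)}{\Gamma}.
\]
One more differentiation gives
\begin{equation}\label{eq:Y}
Y^p_t+\ta Y^p_{xx}+(\hat b+\partial_x\ta)Y^p_x+(\hat b_x+\Lambda)Y^p=-\Lambda_xZ^p .
\end{equation}
The coefficients of \eqref{eq:Y}, including $\Lambda_x$, do not depend on the self $p$.

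\begin{theorem}\label{thm:three}
Assume (H1).
Let $\tu$ be an equilibrium of order three such that $U^p_x(p)\ne0$ for a dense set of $p$.
Then $\Lambda_x\equiv0$, and there is $V\in C^\infty([0,T]\times\R)$ with
\begin{equation}\label{eq:V}
V_x>0,\qquad V_t+\tb V_x+\ta V_{xx}=0,\qquad \tb_uV_x+\ta_uV_{xx}=0 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:order}, $k(p)\ge3$.
Thus $Y^p$, $Y^p_x$, $Y^p_{xx}$ and $Y^p_t$ vanish at $p$, and \eqref{eq:Y} gives $\Lambda_x(p)Z^p(p)=0$.
By density, $\Lambda$ depends only on $t$.
Hence $w:=\Gamma\exp(-\int_0^t\Lambda\,d\tau)$ solves \eqref{eq:w}, and $w_x=-rw$.
The function
\[
V(t,x):=\int_0^xw(t,\xi)\,d\xi-\int_0^t(\tb w+\ta w_x)(\tau,0)\,d\tau
\]
then satisfies \eqref{eq:V}.
\end{proof}

So at order three, $\tu$ already satisfies the first-order conditions of a classical control problem.
For $dX_t=u_t(\theta\,dt+dW_t)$ with constant $\theta\neq0$, the identity $\Lambda_x=0$ is Black's equation $\tu_t+\frac12\tu^2\tu_{xx}=0$.
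It remains to show that every self agrees with this classical problem.

We use the following theorem of \citet{EF} and \citet{Fer}, in the form stated by \citet[Theorem 1]{EFV}.
Let $\ta$ be Lipschitz and bounded between positive constants on $[s,s+4\delta^2]\times(y-2\delta,y+2\delta)$.
Let $w$ be smooth and satisfy $|w_t+\partial_x(\ta w_x)|\le C(|w|+|w_x|)$ there.
If $w(s,\cdot)$ has a zero of infinite order at $y$, then it vanishes on $(y-\delta,y+\delta)$.

\begin{lemma}\label{lem:zero}
Let $\ta>0$, and let $c_0,c_1$ be smooth.
Let $\mathcal W$ be a vector space of dimension at most $n\le\infty$ of smooth solutions of $w_t+\ta w_{xx}+c_1w_x+c_0w=0$ on $[0,T]\times\R$.
For every $s<T$ there is a dense set of $y$ with the following property:
if $w\in\mathcal W$ and $\partial_x^jw(s,y)=0$ for all $j<n$, then $w(s,\cdot)\equiv0$.
\end{lemma}

\begin{proof}
The zeros of infinite order of $w(s,\cdot)$ form a closed set, which is open by the theorem just quoted.
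This set is therefore empty or $\R$, which settles the case $n=\infty$.

Let $n<\infty$, and let $w_1,\ldots,w_m$ be a basis of $\{w(s,\cdot):w\in\mathcal W\}$.
We may assume $m\ge1$.
By the first paragraph, these functions are linearly independent on every interval.
Suppose that their Wronskian vanishes identically on an interval $I$.
Take the least $i$ for which the Wronskian of $w_1,\ldots,w_i$ vanishes identically on $I$; then $i\ge2$.
On some subinterval the Wronskian of $w_1,\ldots,w_{i-1}$ has no zero.
There $w_i$ solves the linear ordinary differential equation with fundamental system $w_1,\ldots,w_{i-1}$, contradicting independence.
So the full Wronskian is nonzero on a dense set, and since $m\le n$, each point of this set has the required property.
\end{proof}

\begin{lemma}\label{lem:inj}
\begin{itemize}
\item[(i)] If $g$ is a nonconstant polynomial, then $P_{s,T}g$ is unbounded for every $s$.
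\item[(ii)] Assume (H3b), or assume (H1), (H3c) and that \eqref{eq:V} has a smooth solution.
Then $g\in\mathcal C$ and $P_{0,T}g=0$ imply $g=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $X^{s,x}$ be the state under $\tu$.
Since $\tb$ and $\ts$ are Lipschitz, $X_T^{s,x}=X_T^{s,0}+x\mathcal E^x$ for $x\neq0$, where $\mathcal E^x>0$ is a stochastic exponential whose coefficients are bounded uniformly in $x$.
Its moments of each positive integer order are thus bounded above and away from zero, uniformly in $x$.
If $g$ has leading term $g_jx^j$, then $P_{s,T}g(x)=g_jx^j\E[(\mathcal E^x)^j]+O(x^{j-1})$ as $x\to\infty$, which is unbounded.

(ii) Under (H3b), the function $w=P_{t,T}g/\cosh x$ belongs to $C^1([0,T];H^2(\R))$ and satisfies $|w_t+\partial_x(\ta w_x)|\le C(|w|+|w_x|)$.
The backward uniqueness theorem of \citet{LM} states that, for a uniformly elliptic coefficient that is bounded and has bounded continuous first derivatives, such a function vanishes identically if $w(0,\cdot)=0$.
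Hence $g=0$.

Under (H3c), put $\theta=B/D$ and $w=V_x$; note that $D\ne0$ by (H1).
The last equation in \eqref{eq:V} reads $\ts w_x=-\theta w$.
Therefore
$(\partial_x\tb)w+(\partial_x\ta)w_x=Aw+\tu_x(Bw+D\ts w_x)=Aw$.
By \eqref{eq:w} and It\^o's formula, $dw(t,X_t)=-w(t,X_t)(A_t\,dt+\theta_t\,dW_t)$.
With $\ell=\log w$, this gives
\begin{equation}\label{eq:gauss}
\ell(T,X^{0,x}_T)=\ell(0,x)+\xi,
\end{equation}
where $\xi$ is Gaussian, does not depend on $x$, and has variance $\Sigma=\int_0^T\theta_t^2\,dt>0$.

Recall that $\ell_x=-\theta/\ts$.
By \eqref{eq:gauss}, $\ell(T,\cdot)$ is not constant, so $\theta_T\ne0$ and $\ell(T,\cdot)$ is injective.
Since $X_T^{0,1}>X_T^{0,0}$, \eqref{eq:gauss} also gives $\theta_0\ne0$.
As $\ts$ grows at most linearly, both $\ell(0,\cdot)$ and $\ell(T,\cdot)$ are bijections of $\R$.
Let $\bar g=g\circ\ell(T,\cdot)^{-1}$.
Then $\E[\bar g(z+\xi)]=0$ for all real $z$, with absolute convergence.
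So the two-sided Laplace transform of $\bar g(z)e^{-z^2/(2\Sigma)}$ vanishes, and $g=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\tu$ be a smooth feedback satisfying (H1)--(H3), and let the rank be at most $n\le\infty$.
Consider the following statements.
\begin{itemize}
\item[(A)] $\tu$ is a strong equilibrium.
\item[(B)] $\tu$ is an equilibrium of order $\max\{n,3\}$.
\item[(C)] There is one function $\varphi\in\mathcal C$ such that $\varphi^p=\alpha_p\varphi+\beta_p$ for all $p$, with constants $\alpha_p>0$ and $\beta_p$.
The function $V=P_{\cdot,T}\varphi$ solves the classical HJB equation
\[
V_t+\max_{u\in\R}\{b(t,x,u)V_x+a(t,x,u)V_{xx}\}=0,
\]
and $\tu$ attains the maximum.
\end{itemize}
Then (A)$\Rightarrow$(B)$\Rightarrow$(C), and (C) implies that $\tu$ maximizes $\E[\varphi(X_T)]$ from every initial pair.

If $\tu$ is strict at every $p$, the three statements are equivalent.
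If every $G(p,\cdot)$ is concave, they are also equivalent, and they hold if and only if $\tu$ maximizes $J(p,\cdot)$ over all admissible feedbacks for every $p$.
\end{theorem}

\begin{proof}
Clearly (A) implies (B).
Assume (B).
By Theorem~\ref{thm:order},
\begin{equation}\label{eq:jets}
\partial_x^jY^p(p)=0\qquad\text{for all }p\text{ and all }j<n .
\end{equation}

\emph{Step 1: $U^p_x(p)\ne0$ on a dense set.}
Suppose that $U_x^p(p)=0$ for all $p=(s,y)$ with $s$ fixed and $y$ in an interval.
Since $U^p_x=\Gamma Z^p$ and $Z^p_x=Y^p$, \eqref{eq:jets} gives $\partial_x^jU^p_x(p)=0$ for $j<n$ at these points.
The functions $U^p_x$ solve \eqref{eq:w} and span a space of dimension at most $n$.
By Lemma~\ref{lem:zero}, $U_x^p(s,\cdot)\equiv0$ for one of these $p$.
This contradicts (H2).

\emph{Step 2: each self agrees with $V$ at her own date.}
Theorem~\ref{thm:three} now provides a solution $V$ of \eqref{eq:V} and shows that \eqref{eq:Y} is homogeneous.
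The functions $Y^p$ span a space of dimension at most $n$.
By \eqref{eq:jets} and Lemma~\ref{lem:zero}, for each $s$ we have $Y^{(s,y)}(s,\cdot)\equiv0$ for a dense set of $y$.
By \eqref{eq:flow} and the continuity of $p\mapsto\varphi^p$, this holds for all $y$.
Thus $U^p_x(s,\cdot)$ and $V_x(s,\cdot)$ are both multiples of $\Gamma(s,\cdot)$, and
\begin{equation}\label{eq:slice}
U^p(s,\cdot)=\alpha_pV(s,\cdot)+\beta_p\qquad\text{for every }p=(s,y).
\end{equation}
The coefficients are continuous in $p$, and $\alpha_p\ne0$ by (H2).
So $\alpha_p$ has constant sign.
Replacing $V$ by $-V$ if necessary, we may assume $\alpha_p>0$.

\emph{Step 3: selves at different dates agree.}
Taking $p=(s,0)$ in \eqref{eq:slice} shows that $|V(s,\cdot)|\le C\omega$, locally uniformly in $s\in[0,T)$.
The local martingale $V(t,X_t^{0,x})$ is therefore a martingale on $[0,T)$, and $P_{0,s}V(s,\cdot)=V(0,\cdot)$.
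Put $g_p=(\varphi^p-\beta_p)/\alpha_p$.
By \eqref{eq:slice},
\[
P_{0,T}g_p=P_{0,s}V(s,\cdot)=V(0,\cdot)\qquad\text{for every }p.
\]
Apply Lemma~\ref{lem:inj} to $g_p-g_{p'}$, using part (i) under (H3a) and part (ii) otherwise.
It follows that $\varphi:=g_p$ does not depend on $p$, and \eqref{eq:slice} gives $V=P_{\cdot,T}\varphi$.
Consequently
\begin{equation}\label{eq:common}
H^p=\alpha_p(bV_x+aV_{xx}).
\end{equation}
Since $\tu(p)$ maximizes $H^p(p,\cdot)$ for each $p$, (C) follows.

\emph{Step 4: the converse statements.}
Assume (C).
Under any admissible feedback, $V(t,X_t)$ is a local supermartingale dominated by an integrable variable.
So $\tu$ maximizes $\E[\varphi(X_T)]$.

If $G(p,\cdot)$ is concave, Assumption~\ref{ass} applied along the segment from $\mu^p$ to $\nu$ gives
$G(p,\nu)-G(p,\mu^p)\le\int\varphi^p\,d(\nu-\mu^p)$.
Hence $\tu$ maximizes $J(p,\cdot)$.
Optimality for every $p$ in turn implies (A).

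Suppose instead that $\tu$ is strict at every $p$.
By \eqref{eq:common}, $\tu(t,x)$ is the unique and nondegenerate maximizer of $H^p(t,x,\cdot)$ for all $t<T$ and all $x$.
For a deviation $v$, compactness gives $c>0$ such that $H^p(\cdot,\cdot,\tu+v)-H^p(\cdot,\cdot,\tu)\le-c|v|^2$ for $s\le t\le(s+T)/2$.
Lemma~\ref{lem:gain} then yields $\Delta_v^p(\eps)\le(-c+C\eps)\langle|v|^2\rangle_\eps$, which proves (A).
\end{proof}

\begin{remark}
In (B) it suffices to impose the order condition on a dense set of selves.
Indeed, by interior parabolic estimates, every derivative of $U^p$ at $p$ depends continuously on $p$.
The two properties used in the proof, namely $k(p)\ge\max\{n,3\}$ and the maximality of $\tu(p)$, are therefore closed conditions.
By full support, this covers equilibrium conditions imposed only for almost every time, almost surely along the equilibrium path.
\end{remark}

\begin{example}[Betweenness preferences]
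Let $G(p,\nu)$ be the solution $z$ of $\int\Theta(x,z)\,\nu(dx)=0$, as in \citet{Dekel}.
Here $\Theta(z,z)=0$, $\Theta_x>0>\Theta_z$, and $\Theta$ is smooth with the growth required of $\Phi$ in Example~\ref{ex:moment}.
By the implicit function theorem, Assumption~\ref{ass} holds, and $\varphi^p$ is a positive multiple of $\Theta(\cdot,J(p,\tu))$.
The value $J((s,y),\tu)$ is continuous and tends to $y$ as $s\uparrow T$, so it takes every real value.
If one strong equilibrium satisfies (H1) and (H3), Theorem~\ref{thm:main} therefore gives $\Theta(x,z)=\alpha(z)(\varphi(x)-\varphi(z))$ for all $x,z$.
Hence $G(p,\nu)=\varphi^{-1}(\int\varphi\,d\nu)$, and the preference is expected utility.
\end{example}

\begin{example}[Order two does not suffice]\label{ex:two}
Let $\kappa:[0,T]\to(-1,1)$ be smooth and nonconstant, and let $G(p,\nu)=\int(x+\kappa(s)\sin x)\,\nu(dx)$.
The rank is two.
With $\bar\kappa(t)=\kappa(t)e^{-(T-t)/2}$, take
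\[
\sigma=e^{u/2},\qquad b=\frac{\bar\kappa(t)\sin x}{1+\bar\kappa(t)\cos x}\cdot\frac{e^u-1}{2}-u^2,\qquad \tu=0 .
\]
Then $U^p(s,x)=x+\bar\kappa(s)\sin x$ and $H^p(s,x,u)=-u^2U^p_x(s,x)+\frac12U^p_{xx}(s,x)$.
So (H1)--(H3) hold, $\tu$ is strict at every $p$, and $K^p(s,\cdot)\equiv0$.
Thus $k(p)\ge2$, and $\tu$ is an equilibrium of order two.
However, (C) fails because $\kappa$ is not constant.
\end{example}

\section{Example \ref{ex:moment} continuation: the linear problem}\label{sec:linear}

We return to \eqref{eq:lin}, with smooth coefficients and $D>0$.

\begin{theorem}\label{thm:linear}
Let $n\ge2$, and let $\tu$ be a smooth feedback.
\begin{itemize}
\item[(i)] Let $B\not\equiv0$, and let $G$ be a moment objective of degree $n$ with $\partial_z\Psi(p,m(\mu^p))\ne0$ for all $p$.
If $\ts$ has no zero, then $\tu$ is not an equilibrium of order $\max\{n,3\}$.
\item[(ii)] Let $B_T\ne0$, and let the objective be \eqref{eq:central} with $\psi\in C^2([0,T]\times\R^{n-1})$.
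Then $\tu$ is not an equilibrium of order $n$, whether or not $\ts$ has zeros.
\end{itemize}
In neither case is $\tu$ a strong equilibrium.
\end{theorem}

\begin{proof}
(i) Here $\ta_u=D\ts$, so (H1) holds.
The local utilities are nonconstant polynomials, so (H3a) holds, and (H2) follows from Lemma~\ref{lem:inj}(i).
Suppose that $\tu$ has order $\max\{n,3\}$.
The proof of Theorem~\ref{thm:main} shows that, up to sign, the solution $V$ of \eqref{eq:V} has terminal value $\varphi$.
So $V_x(T,\cdot)$ is a positive polynomial, and it is bounded away from zero.
But $V_x(T,X_T^{0,x})$ is a nondegenerate lognormal variable by \eqref{eq:gauss}, a contradiction.

(ii) Suppose that $\tu$ has order $n$.
Let $\bar m$ be the mean of $\mu^p$ and $c_j$ its central moments.
Then
\[
(\varphi^p)'(x)=1+\sum_{j=2}^nj\,\psi_{z_j}(s,c_2,\ldots,c_n)\big((x-\bar m)^{j-1}-c_{j-1}\big).
\]
As $s\uparrow T$ with $y$ fixed, this polynomial converges to $\pi(x-y)$, where
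$\pi(\xi)=1+\sum_{j=2}^nj\psi_{z_j}(T,0)\xi^{j-1}$.
The functions $P_{t,T}x^j$ are smooth up to $t=T$.
Hence, together with all $x$-derivatives,
\[
K^p(s,x)\longrightarrow B_T\pi(x-y)+D_T\ts(T,x)\pi'(x-y).
\]
Order one gives $K^p(p)=0$, so $B_T+D_T\ts(T,y)\pi'(0)=0$ for every $y$.
Thus $\ts(T,\cdot)$ is a nonzero constant $\sigma_T$.
In particular $\ts(s,0)\ne0$ for $s$ near $T$, and Theorem~\ref{thm:order}(i) gives $k(s,0)\ge n$.
In the limit, $B_T\pi+D_T\sigma_T\pi'$ has a zero of order at least $n$ at the origin.
This is impossible, since it is a nonzero polynomial of degree $\deg\pi\le n-1$.
\end{proof}

The next result shows that the order $n$ cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $dX_t=u_t(\theta\,dt+dW_t)$ with constant $\theta\ne0$.
Let $\gamma>0$, $n\ge2$ and
\[
G(p,\nu)=\sum_{j=1}^n\frac{(-\gamma)^{j-1}}{j!}\,\kappa_j(\nu),
\]
where $\kappa_j$ is the $j$-th cumulant.
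This objective has the form \eqref{eq:central}.
The feedback $\tu=\theta/\gamma$ is an equilibrium of order $n-1$, and for every $p$,
\[
\max_v\ \limsup_{\eps\downarrow0}\frac{\Delta^p_v(\eps)}{\eps^n}=\frac{\theta^{2n}}{2\gamma\,n!}.
\]
\end{theorem}

\begin{proof}
Cumulants of order at least two are polynomials in the central moments, which gives the form \eqref{eq:central}.
Define the Hermite polynomials $h_j$ by $\sum_jh_j(\tau,\xi)z^j=\exp(z\xi-\frac12z^2\tu^2\tau)$.
Then $\partial_\xi h_j=h_{j-1}$, and $h_j(\tau,\tu W_\tau)$ is a martingale with second moment $(\tu^2\tau)^j/j!$.

The number $\kappa_j(\nu)/j!$ is the coefficient of $z^j$ in the formal series $\log\int e^{zx}\nu(dx)$.
Its local utility at the Gaussian law $\mu^p$ is therefore the coefficient of $z^j$ in $e^{zx}/\int e^{zx'}\mu^p(dx')$.
With $h_j$ evaluated at $(t-s,\,x-y-\theta\tu(t-s))$, we obtain
\[
U^p=\sum_{j=1}^n(-\gamma)^{j-1}h_j,\qquad
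K^p=\theta U^p_x+\frac\theta\gamma U^p_{xx}=\theta(-\gamma)^{n-1}h_{n-1}.
\]
Moreover $H^p(p,u)=\theta u-\frac12\gamma u^2$.
So $\tu$ is strict at $p$, with $M=\gamma$, $k(p)=n-1$ and $Q=\theta(-\gamma)^{n-1}h_{n-1}$.
Theorem~\ref{thm:order}(ii) applies, and the right-hand side of \eqref{eq:best} equals
\[
\frac{\theta^2\gamma^{2n-2}}{2\gamma}\int_0^1\frac{(\tu^2\tau)^{n-1}}{(n-1)!}\,d\tau=\frac{\theta^{2n}}{2\gamma\,n!}.\qedhere
\]
\end{proof}

This feedback satisfies (H1)--(H3) and is strict, but it is not strong.
Together with Example~\ref{ex:two}, it shows that the order $\max\{n,3\}$ in Theorem~\ref{thm:main} is optimal for every finite rank bound $n\ge2$.
For $n\ge3$ optimality is attained by power moments.
For $n=2$ the two moments in Example~\ref{ex:two} are the generalized moments $\E[X_T]$ and $\E[\sin X_T]$, and we do not claim that order three is needed for the mean and variance.

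\section{Several state variables and running rewards}\label{sec:multi}

We return to the general model of Section~\ref{sec:model}.
Smoothness alone no longer excludes a conflict among the selves.

\begin{example}\label{ex:flat}
Let $dX_t=u_t\,dt+dW_t$, $T=2$, $G=0$ and $f^p=-\frac12(u-\zeta(t-s))^2$, where $\zeta$ is smooth, zero on $(-\infty,1]$ and positive on $(1,\infty)$.
For $\tu=0$ and $\eps\le1$, the gain is $-\frac12\langle v^2\rangle_\eps$, so $\tu$ is strong.
Yet every self with $s<1$ strictly prefers the plan $u=\zeta(t-s)$.
\end{example}

Either of the following conditions rules this out.
\begin{itemize}
\item[(M1)] \emph{Analytic dependence on the evaluation date.}
For all $y,t,x$, the map $s\mapsto K^{(s,y)}(t,x)$ is continuous on $[0,t)$ and real-analytic on $(0,t)$.
\item[(M2)] \emph{Bounded analytic data.}
\begin{itemize}
\item The functions $\tu$ and $\varphi^p$ are bounded together with all derivatives.
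So are $b,\sigma,f^p$ when $u$ is restricted to a bounded set, and on such sets $p\mapsto f^p$ is continuous in the uniform $C^2$ norm.
\item The functions $b,a,f^p$ extend holomorphically in $(t,u)$ to an $x$-independent complex neighbourhood of $[0,T]\times\{|u|\le\sup|\tu|\}$.
The extensions are bounded and uniformly Lipschitz in $x$.
\item The matrix $\ta$ and, for each $p$, the matrix $-H^p_{uu}(\cdot,\cdot,\tu)$ are uniformly positive definite.
\end{itemize}
\end{itemize}

Condition (M1) holds for \emph{every} smooth feedback when
\[
J(p,u)=\E\Big[\int_s^T\rho(t-s)f(y;t,X_t,u(t,X_t))\,dt+\rho(T-s)\varphi(y;X_T)\Big]
\]
and the discount function $\rho$ is positive, smooth on $[0,T]$ and analytic on $(0,T)$.
Indeed, $K^{(s,y)}(t,x)$ is then the integral of $\tau\mapsto\rho(\tau-s)$ against a finite vector measure on $[t,T]$ that does not depend on $s$.
This includes hyperbolic discounting, finite mixtures of exponentials and state-dependent rewards.
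Condition (M2) permits nonlinear dependence on the law and does not assume that $\tu$ is analytic.

\begin{lemma}\label{lem:analytic}
Assume (M2).
If $K^p=0$ on $[t_0,t_1]\times\R^d$ for one self $p$, then $t\mapsto K^{p'}(t,x)$ is real-analytic on $(t_0,t_1)$ for every self $p'$ and every $x$.
\end{lemma}

\begin{proof}
We use the parameter trick of \citet{Ang}.
Fix $\alpha\in(0,1)$.
Let $E_0$ and $E_2$ be the bounded parabolic H\"older spaces $C^{\alpha/2,\alpha}$ and $C^{1+\alpha/2,2+\alpha}$ on $[0,1]\times\R^d$.
For $0<\lambda<t_1-t_0$, set
\[
U_\lambda(\tau,x)=U^p(t_1-\lambda\tau,x),\qquad u_\lambda(\tau,x)=\tu(t_1-\lambda\tau,x).
\]
All derivatives of $U^p$ and $\tu$ are bounded, so $\lambda\mapsto(U_\lambda,u_\lambda)$ is continuous in $E_2\times E_0^l$.
Write $\mathcal H=b\cdot\nabla U+a:\nabla^2U+f^p$, with coefficients evaluated at $(t_1-\lambda\tau,x,u(\tau,x))$.
Since $K^p=0$, the pair $(U_\lambda,u_\lambda)$ is a zero of
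\[
\mathcal F(\lambda,U,u):=\big(U_\tau-\lambda\mathcal H,\ \partial_u\mathcal H,\ U(0,\cdot)-U^p(t_1,\cdot)\big)\in E_0\times E_0^l\times C^{2+\alpha}(\R^d).
\]
The map $\mathcal F$ is analytic near each such zero.
To see this, expand the coefficients in $(t,u)$ around $(t_1-\lambda\tau,u_\lambda)$.
Cauchy's estimates bound the $E_0$ norms of the Taylor coefficients geometrically, and $E_0$ is a Banach algebra.

The derivative of $\mathcal F$ in $(U,u)$ sends $(\dot U,\dot u)$ to
\[
\big(\dot U_\tau-\lambda(\tb\cdot\nabla\dot U+\ta:\nabla^2\dot U),\ \ \tb_u\cdot\nabla\dot U+\ta_u:\nabla^2\dot U+H^p_{uu}\dot u,\ \ \dot U(0,\cdot)\big).
\]
The variable $\dot u$ is absent from the first component because $K^p=0$.
By Schauder theory \citep[Theorem IV.5.1]{LSU}, the first and third components define an isomorphism from $E_2$ onto $E_0\times C^{2+\alpha}$.
The second component then determines $\dot u$, since $H^p_{uu}$ is uniformly invertible.
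The analytic implicit function theorem shows that $\lambda\mapsto u_\lambda$ is analytic.

For another self $p'$, the function $U^{p'}(t_1-\lambda\tau,x)$ solves a linear Cauchy problem whose coefficients and source depend analytically on $\lambda$ in $E_0$.
It is therefore analytic in $\lambda$ with values in $E_2$.
Evaluation at $\tau=1$ shows that $K^{p'}(t_1-\lambda,x)$ is analytic in $\lambda$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $\tu$ be a smooth strong equilibrium with $\ta$ positive definite everywhere.
Assume either (M1), or (M2) together with the strong equilibrium inequality for all $v$ that are bounded with all their derivatives.
Then
\begin{equation}\label{eq:Kzero}
K^p=0\quad\text{on }[s,T]\times\R^d,\qquad\text{for every }p=(s,y).
\end{equation}
If, in addition, $G(p,\cdot)$ and $H^p(t,x,\cdot)$ are always concave, then $\tu$ maximizes $J(p,\cdot)$ over all admissible feedbacks for every $p$.
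\end{theorem}

The larger class of deviations used with (M2) is still contained in that of \citet{HJ}.
The Hamiltonian is concave, for instance, if $\sigma$ is uncontrolled, $b$ is affine in $u$ and $f^p$ is concave in $u$.

\begin{proof}
Assume (M1), and fix $y$ and $x$.
By Lemma~\ref{lem:grad}, each $s$ has a $\delta_s>0$ such that $K^{(s,y)}(t,x)=0$ for $t\in[s,s+\delta_s]$.
Let $I\subset(0,T)$ be a nondegenerate compact interval.
Since $I$ is uncountable, there is $\delta>0$ such that $\delta_s>\delta$ for infinitely many $s\in I$.
These points accumulate at some $s^*\in I$.
For $t\le T$ with $s^*<t<s^*+\delta$, the zeros of $s\mapsto K^{(s,y)}(t,x)$ accumulate at $s^*$, so this function vanishes on $[0,t)$.
As $I$ is arbitrary, such times $t$ are dense in $[0,T]$.
Continuity in $t$ gives \eqref{eq:Kzero}.

Assume (M2).
The data are bounded, so the proofs of Lemmas~\ref{lem:gain} and~\ref{lem:grad} apply unchanged with $\chi(x)=e^{-|x|^2}$.
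Thus each $p$ has a $\delta_p>0$ with
\begin{equation}\label{eq:slab}
K^p=0\quad\text{on }[s,s+\delta_p]\times\R^d .
\end{equation}
Let $t^*\le T$ be the largest time such that every function $K^p(\cdot,x)$ is analytic on $(0,t^*)$.
By \eqref{eq:slab} at $s=0$ and Lemma~\ref{lem:analytic}, $t^*>0$.
For $s<t^*$, analyticity and \eqref{eq:slab} give $K^{(s,y)}=0$ on $[0,t^*]\times\R^d$.

Suppose that $t^*<T$, and let $p^*=(t^*,0)$.
The map $p\mapsto K^p(t,x)$ is continuous by Assumption~\ref{ass} and (M2).
Letting $s\uparrow t^*$, we find $K^{p^*}=0$ on $[0,t^*]\times\R^d$.
By \eqref{eq:slab}, this extends to $[0,t^*+\delta_{p^*}]\times\R^d$.
Lemma~\ref{lem:analytic} now contradicts the maximality of $t^*$.
Hence $t^*=T$, and \eqref{eq:Kzero} holds.

Under concavity, \eqref{eq:Kzero} says that $\tu$ maximizes $H^p$ on $[s,T]\times\R^d$.
For any admissible feedback, $U^p(t,X_t)+\int_s^tf^p\,d\tau$ is then a supermartingale, and it is a martingale under $\tu$.
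So $\tu$ maximizes $\E[\int_s^Tf^p\,dt+\varphi^p(X_T)]$.
The tangent inequality for $G(p,\cdot)$, used in Step 4 of Theorem~\ref{thm:main}, shows that $\tu$ maximizes $J(p,\cdot)$.
\end{proof}

Example~\ref{ex:flat} satisfies every part of (M2) except analyticity in $t$, so that assumption cannot be removed.

\section{Concluding remarks}\label{sec:end}

Under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:multi}, excluding profitable feedback deviations over arbitrarily short periods removes the first-order conflict among the selves over the entire horizon.
Under concavity it makes the problem time-consistent.
For a strict equilibrium of the scalar model with $n$ moments, the question is settled at the order $\max\{n,3\}$.
When a conflict is present, the order of an equilibrium and the constant in \eqref{eq:best} measure how large the incentive to deviate is.
Our results concern smooth Markov feedbacks and unconstrained controls.
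They do not cover nonsmooth or history-dependent strategies, and they are compatible with the positive results of \citet{W} for constant deviations.

\end{document}
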